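\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ns}{N_{\rm s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fgue}{\langle f\rangle_{\rm GUE}}

\begin{document}

\title{Late-time universality of dynamically mixed states,\\ with a proof for the disordered Heisenberg chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random real pure state of dimension $N$ is evolved under $\Ns\ge N$ independent copies of a real random Hamiltonian, with $\Ns/N$ convergent, and the outcomes are mixed. We determine the spectral statistics of the mixture when time tends to infinity before $N$. If the energy levels satisfy a no-resonance condition, we prove that the spacing ratios of a single mixed state follow the Gaussian unitary ensemble (GUE). Nothing is assumed about the energy eigenstates. The level density follows the Marchenko--Pastur law if and only if the eigenbases of two independent Hamiltonians have vanishing mean overlap. We then prove the no-resonance condition for the random-field Heisenberg ring, which therefore generates GUE statistics in every nontrivial magnetization subspace and at every positive disorder strength. At any fixed disorder, the Marchenko--Pastur law holds at half filling and fails for one excitation. We do not bound the time needed to reach this regime.
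\end{abstract}

\section{Introduction}

Random matrix theory provides standard models of generic density matrices \cite{ZPNC}. It also describes density matrices produced by random or chaotic dynamics \cite{VZ,Chang}. When the dynamics comes from a local Hamiltonian, the evidence at the scale of the level spacing is largely numerical. A chain of $L$ spins has about $L$ random parameters and exponentially many levels, and little can be proved about its eigenstates.

Carrera-N\'u\~nez, Mart\'inez-Arg\"uello, Torres and Torres-Herrera \cite{source} studied a simple mechanism of this kind. They evolved one pure state under many independent real Hamiltonians and mixed the results. Besides a short-time crossover between symmetry classes, their simulations showed GUE statistics at late times in every model considered, including the random-field Heisenberg chain. The level density was less universal. It approached the Marchenko--Pastur (MP) law at half filling, but not with a single excitation. They suggested that the density might therefore be a sensitive indicator of chaos, and left this question open.

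Existing universality theorems do not cover these observations. Bulk universality is known for covariance matrices with independent entries \cite{PY} and for correlated Hermitian matrices under flatness and decay conditions \cite{EKS}. The orthogonal-to-unitary crossover has been proved for Wigner matrices \cite{EZ}. Local laws are known for Gram matrices with a variance profile \cite{AEK} and for columns with dependent entries and a common covariance \cite{FMPW,MM}. In a dynamically mixed state, each column has its own covariance. These covariances need not commute, they are nearly singular, and their eigenvectors are unknown. For general column covariances we are aware only of global results, such as \cite{WCDS}. On the dynamical side, late-time states are described by random phases when the levels have no resonances \cite{Mark}. Nondegeneracy of gaps is known for generic local Hamiltonians \cite{HH}, while for a given chain the higher conditions are usually assumed or tested numerically \cite{RP}.

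Here we prove that the absence of resonances alone leads to GUE statistics at sufficiently late times, for a random real initial state. We also give a necessary and sufficient condition for the MP law. Both conditions are then decided for the Heisenberg chain in the two subspaces studied in \cite{source}, the second one at fixed disorder. No hypothesis on thermalization or many-body localization is used. At half filling the MP law turns out to hold at arbitrarily strong fixed disorder, so in this limit it cannot locate a chaotic regime.

The final step of the universality proof is the characterization of the sine process by loop equations, due to Bourgade and Huang \cite{BH}. The route to these equations through a weak form of quantum unique ergodicity was indicated in \cite{BH} and carried out for polynomials of Wigner matrices in \cite{GHW}. The use of two resolvents for this purpose goes back to \cite{CES}. The new ingredients are the estimates for arbitrary eigenbases, a monodromy argument that excludes resonances in the chain, and a short-time argument that decorrelates its eigenbases.

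Section~\ref{s:model} defines the ensemble and states the general results. Section~\ref{s:density} analyzes the equation for the level density, and section~\ref{s:stat} derives the spectral statistics. The spin chain is treated in section~\ref{s:chain}, and section~\ref{s:concl} contains the conclusions.

\section{Ensemble of evolved pure states at late times}\label{s:model}

Let $H_1,\dots,H_{\Ns}$ be independent copies of a random real symmetric $N\times N$ matrix $H$, whose law may depend arbitrarily on $N$. Let $\Psi_0$ be independent of them and uniform on the real unit sphere. The mixed state of \cite{source} is
\begin{equation}
\rho(t)=\frac1{\Ns}\sum_{l=1}^{\Ns}e^{-iH_lt}|\Psi_0\rangle\langle\Psi_0|e^{iH_lt}.
\end{equation}
Throughout, $N\to\infty$ along some sequence, $\Ns\ge N$, and $\Ns/N\to\gamma\in[1,\infty)$.

We call $H$ \emph{non-resonant} if its levels $E_1<\dots<E_N$ are almost surely simple and $\sum_jc_jE_j$ has a probability density for every nonzero $c\in\mathbb Z^N$ with $\sum_jc_j=0$. Let $u_{l1},\dots,u_{lN}$ be real orthonormal eigenvectors of $H_l$. The mean overlap of two independent eigenbases is
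\begin{equation}
\cI_N=\frac1N\,\E\sum_{i,j}\langle u_{1i},u_{2j}\rangle^4 .
\end{equation}
For example, the Gaussian orthogonal ensemble is non-resonant and has $\cI_N=3/(N+2)$.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Ns\rho(t)$, and let
$r_i=(\lambda_{i+1}-\lambda_i)/(\lambda_i-\lambda_{i-1})$.
The bulk limit of the GUE is the \emph{sine process}, the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$. It is ergodic \cite{Sosh}. We write $\fgue$ for the average of $f(r_{i+1},\dots,r_{i+k})$ over its points.

\begin{theorem}\label{t:gue}
Let $H$ be non-resonant. There are finite times $t_N$ such that, for any choice of $t=t(N)\ge t_N$, any $k\ge1$ and any bounded continuous $f$ on $(0,\infty)^k$,
\[
\frac1N\sum_i f(r_{i+1},\dots,r_{i+k})\longrightarrow\fgue\quad\text{in probability}.
\]
Undefined terms are omitted from the sum.
\end{theorem}

The choice $f(r)=\min(r,1/r)$ gives the statistic $\langle\tilde r_\lambda\rangle$ computed in \cite{source}.

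\begin{theorem}\label{t:mp}
In the same setting and at the same times, $N^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to the MP law, with density
\[
\frac{1}{2\pi\lambda}\sqrt{\bigl(4\lambda-(\lambda+1-\gamma)^2\bigr)_+}\,,
\]
if and only if $\cI_N\to0$.
\end{theorem}

\subsection{Reduction to random phases}

Write $\tau=N^{-1}\tr$, $\|A\|_2^2=\tau(A^*A)$ and $\ell=\log N$. The operator norm is $\|\cdot\|$, and the unnormalized Hilbert--Schmidt and trace norms are $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. Put $a_{lj}=\langle u_{lj},\Psi_0\rangle$, let $\zeta_{lj}$ be independent and uniform on the unit circle, and define
\begin{equation}\label{e:W}
x_l=\sum_j\zeta_{lj}a_{lj}u_{lj},\qquad W=\sum_lx_lx_l^*,\qquad \Sigma_l=N\sum_ja_{lj}^2\,u_{lj}u_{lj}^T .
\end{equation}
Then $\|x_l\|=1$ and $\tau\Sigma_l=1$. We call the data $(u_{lj},a_{lj})$ \emph{admissible} if, for all $l$ and all $\delta>0$,
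\begin{equation}\label{e:adm}
\|\Sigma_l\|\le\ell^2,\qquad \tau\,\mathbf 1(\Sigma_l\le\delta)\le\sqrt\delta+N^{-1/4}.
\end{equation}

\begin{lemma}\label{l:phase}
The data are admissible with probability tending to one. If $H$ is non-resonant, there is $t_N<\infty$ such that, for each $t\ge t_N$, one can couple $\rho(t)$ and $W$ so that $\|\Ns\rho(t)-W\|\le N^{-2}$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
For each $l$, the vector $(a_{lj})_j$ is distributed as $\xi/\|\xi\|$ with $\xi$ standard Gaussian. Outside probability $o(1/N)$ we have $N/2\le\|\xi\|^2\le3N/2$ and $\max_j\xi_j^2\le\ell^2/2$. Also $\mathbb P(\xi_1^2\le3\delta/2)\le\sqrt\delta$. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $l$ give \eqref{e:adm}.

Now fix $N$. For bounded measurable $\phi$ and $c$ as in the definition of non-resonance, the Riemann--Lebesgue lemma gives $\E[\phi(H)e^{-it\sum c_jE_j}]\to0$ as $t\to\infty$. Thus the relative phases $e^{-it(E_j-E_1)}$ converge in law, jointly with $H$, to independent uniform phases independent of $H$. Hence $\Ns\rho(t)$ converges in law to $W$, and Strassen's theorem provides the coupling.
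\end{proof}

Until section~\ref{s:proofs}, the data are fixed and admissible, and only the phases are random. All estimates are uniform in the data.

\section{Level density: the self-consistent equation}\label{s:density}

For $z=\lambda+i\eta$ with $\eta>0$, consider the system
\begin{equation}\label{e:dyson}
M=\Bigl(\frac1N\sum_lb_l\Sigma_l-z\Bigr)^{-1},\qquad b_l=\frac1{1+\mu_l},\qquad \mu_l=\tau(\Sigma_lM).
\end{equation}
For each fixed $N$ it has a solution in which every $\mu_l$ is the Stieltjes transform of a finite positive measure on $[0,\infty)$ \cite[Theorem 1]{WCDS}. Then $\|M\|\le1/\eta$, and $m=\tau M$ is the Stieltjes transform of a probability measure $\nu$ on $[0,\infty)$. Put $\varrho(\lambda)=\pi^{-1}\im m(\lambda+i0)$ where the limit exists, and define the bulk by
\begin{equation}
\cB=\{\lambda\in[\ell^{-1},\ell]:\ \varrho(\lambda)\ge\ell^{-2}\}.
\end{equation}

We write $a\lesssim b$ if $a\le\ell^Cb$ for some constant $C$ and large $N$, and $a\sim b$ if $a\lesssim b\lesssim a$. Set
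\[
v_l=\im\mu_l,\quad p(z)=\im(zm),\quad \Gamma_{kl}=\tau(\Sigma_kM\Sigma_lM^*),\quad T_{kl}=\frac{b_l^2}{N}\tau(\Sigma_kM\Sigma_lM).
\]
Taking the imaginary part of $M$ and the trace of $M^{-1}M$ gives
\begin{gather}
v_k=\eta\,\tau(\Sigma_kMM^*)+\frac1N\sum_l\Gamma_{kl}|b_l|^2v_l,\label{e:ward}\\
1+zm=\frac1N\sum_l(1-b_l),\qquad p=\frac1N\sum_l|b_l|^2v_l.\label{e:trace}
\end{gather}
Since $M^T=M$, the matrix $\Sigma_k^{1/2}M\Sigma_l^{1/2}$ is transposed when $k$ and $l$ are exchanged. If its entries are $c_{ij}$, then
\begin{equation}\label{e:entries}
\Gamma_{kl}=\Gamma_{lk}=\frac1N\sum_{i,j}|c_{ij}|^2,\qquad \tau(\Sigma_kM\Sigma_lM)=\frac1N\sum_{i,j}c_{ij}^2 .
\end{equation}

\begin{lemma}\label{l:stab}
The function $p$ is bounded by a constant. If $|z|\sim1$ and $p(z)\gtrsim1$, then
\[
|b_l|\sim v_l\sim\Gamma_{kl}\sim1,\qquad \|M\|+\|M^{-1}\|+\|M'\|+\|(1-T)^{-1}\|_{\infty\to\infty}\lesssim1.
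\]
\end{lemma}

\begin{proof}
\emph{Bounds on the solution.} As in the analysis of other Dyson equations \cite{Ajanki,AEK}, we use the symmetric matrix $F_{kl}=|b_kb_l|\Gamma_{kl}/N$. By \eqref{e:ward}, it maps the positive vector $(|b_l|v_l)$ to an entrywise smaller one. Hence $\|F\|\le1$.

Put $S=N^{-1}\sum_l|b_l|\Sigma_l$. Testing $F$ on the constant vector gives $\|S^{1/2}MS^{1/2}\|_2^2\le\Ns/N$. For any $|\omega_l|=1$, we can write $N^{-1}\sum_l\omega_l|b_l|\Sigma_l=S^{1/2}AS^{1/2}$ with $\|A\|\le1$. It follows that $N^{-1}\sum_l|b_l\mu_l|\le(\Ns/N)^{1/2}$. Since $b_l=1-b_l\mu_l$,
\[
p\le\frac1N\sum_l|b_l|\le C.
\]

Now assume $|z|\sim1$ and $p\gtrsim1$. The last bound gives $\|M^{-1}\|\lesssim1$. By \eqref{e:adm}, $\Sigma_l\ge P_l/25$ for a projection $P_l$ of rank at least $3N/4$. The vectors $u\in\operatorname{ran}P_l$ with $Mu\in\operatorname{ran}P_k$ form a space of dimension at least $N/2$. Therefore $\Gamma_{kl}\gtrsim1$. Equations \eqref{e:ward} and \eqref{e:trace} now give $v_k\gtrsim p\gtrsim1$, so $|b_k|\le1/v_k\lesssim1$.

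Suppose that a unit vector $u$ satisfies $|u^*M^{-1}u|<|z|/2$. Then $u^*Su\ge|z|/2$, and Cauchy--Schwarz gives
\[
-\im u^*M^{-1}u\ge\frac1N\sum_l|b_l|^2v_l\,u^*\Sigma_lu\gtrsim(u^*Su)^2\gtrsim1.
\]
Thus $|u^*M^{-1}u|\gtrsim1$ for every unit vector, and $\|M\|\lesssim1$. This also bounds $|\mu_l|$, $1/|b_l|$ and $\Gamma_{kl}$ from above.

\emph{Stability.} Conjugating $T$ by $\operatorname{diag}(b_l)$ gives the complex symmetric matrix $\hat T_{kl}=b_kb_l\tau(\Sigma_kM\Sigma_lM)/N$. Its Hermitian part is the entrywise real part. Let $\alpha_l=\arg b_l\in(-\pi,0)$. By \eqref{e:entries}, $|\hat T_{kl}|\le F_{kl}$ and
\begin{equation}\label{e:defect}
F_{kl}-\re\hat T_{kl}=\frac{2|b_kb_l|}{N}\tau(\Sigma_kJ_{kl}\Sigma_lJ_{kl}),\qquad J_{kl}=\im\bigl(e^{i(\alpha_k+\alpha_l)/2}M\bigr).
\end{equation}
Let $w$ be a real unit vector. Split the indices into $O(1/\delta)$ classes, in each of which $w_l$ has one sign and $\alpha_l$ lies within $\delta$ of a common value $\alpha$. In a class, take probability weights $\pi_l\propto|w_lb_l|$, and put $\bar\Sigma=\sum\pi_l\Sigma_l$ and $J=\im(e^{i\alpha}M)$. Up to errors $\lesssim\delta$,
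\[
\sum_{k,l}\pi_k\pi_l\,\tau(\Sigma_kJ_{kl}\Sigma_lJ_{kl})=\tau(\bar\Sigma J\bar\Sigma J)\ge\bigl(\tau(\bar\Sigma J)\bigr)^2=\Bigl(\sum_l\pi_l|b_l|v_l\Bigr)^2 .
\]
Here we used $\im(b_l\mu_l)=|b_l|^2v_l$. If $\delta$ is a sufficiently large negative power of $\ell$, the left side is therefore $\gtrsim1$.

Use \eqref{e:defect} within classes and $|\hat T_{kl}|\le F_{kl}$ between them. Cauchy--Schwarz over the classes and $F_{kl}\lesssim1/N$ give
\[
w^T(\re\hat T)w\le|w|^TF|w|-\frac{c_1}{N}\Bigl(\sum_l|w_l|\Bigr)^2\le(1-c_2)\,|w|^TF|w|\le1-c_2,
\]
with $c_1,c_2\gtrsim1$ and $c_2\le1$. Hence $\|(1-T)^{-1}\|_{2\to2}\lesssim1$. The bound in the maximum norm follows from $(1-T)^{-1}=1+T(1-T)^{-1}$ and $|T_{kl}|\lesssim1/N$. Finally, differentiating \eqref{e:dyson} gives $(1-T)\mu'=(\tau\Sigma_kM^2)_k$, so $\|M'\|\lesssim1$.
\end{proof}

\begin{lemma}\label{l:bulk}
We have $\nu(\cB)\to1$. If $\lambda\in\cB$, then $p(\lambda+i\eta)\gtrsim1$ for $0<\eta\le\ell^2$, and $|m'|\lesssim1$ in an upper half-disc of radius $\gtrsim1$ around $\lambda$.
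\end{lemma}

\begin{proof}
The function $p/\pi$ is the Poisson integral of $x\,\nu(dx)$. Since it is bounded, $\nu$ is absolutely continuous on $(0,\infty)$, with $\varrho(x)\le C/x$. By \eqref{e:trace}, $\nu$ has mean $\Ns/N$. Hence $\nu([\ell^{-1},\infty)\setminus\cB)\le C/\ell$.

To bound the mass near zero, take $z=-\epsilon<0$ and put $\theta=\epsilon\,m(-\epsilon)$. Here $b_l>0$. Equation \eqref{e:trace} and $\Ns\ge N$ give $N^{-1}\sum_lb_l\ge\theta$. Convexity of $A\mapsto\tau(A+\epsilon)^{-1}$ and \eqref{e:adm} with $\delta=\sqrt\epsilon$ yield
\[
\theta\le\max_l\tau\frac{\epsilon}{\theta\Sigma_l+\epsilon}\le\epsilon^{1/4}+N^{-1/4}+\frac{\sqrt\epsilon}{\theta}.
\]
Thus $\nu([0,\epsilon])\le2\theta\le C(\epsilon^{1/4}+N^{-1/4})$, which proves the first claim.

For $\lambda\in\cB$ we have $p(\lambda+i0)\ge\pi\ell^{-3}$. Lemma~\ref{l:stab} gives $|\nabla p|\lesssim1$ wherever $p\ge\ell^{-3}$ and $1/(2\ell)\le|z|\le2\ell$. By continuity, $p\ge\ell^{-3}$ in a half-disc of radius $\gtrsim1$, and $|m'|\lesssim1$ there. Larger $\eta$ are covered because $\eta\,p(\lambda+i\eta)$ increases with $\eta$.
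\end{proof}

\section{Spectral statistics of the mixed state}\label{s:stat}

The main step is universality at every point of the bulk.

\begin{theorem}\label{t:sine}
For any sequence of admissible data and any $\lambda=\lambda(N)\in\cB$, the eigenvalues of $N\varrho(\lambda)(W-\lambda)$ converge in law, in the vague topology, to the sine process.
\end{theorem}

Fix $\lambda\in\cB$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>N^\epsilon Y)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$. All variables below are bounded by powers of $N$, so these bounds pass to moments. The letters $A,A'$ denote deterministic matrices of norm $\lesssim1$, and $\E_l$ denotes expectation over $x_l$.

The large deviation bound for quadratic forms in independent bounded variables \cite[Theorem 7.7]{EY} gives
\begin{equation}\label{e:hw}
x_l^*Vx_l-\tau(\Sigma_lV)\prec N^{-1}\|V\|_{\HS}
\end{equation}
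for any matrix $V$ independent of $x_l$. The left side has zero mean under $\E_l$. Since $\|x_l\|=1$ and $\|\E W\|\lesssim1$, the matrix Chernoff inequality \cite{Tropp} gives $\|W\|\prec1$.

\subsection{Local law}

For $z=\lambda+i\eta$ put
\[
K=N\eta,\quad G=(W-z)^{-1},\quad R_l=(W-x_lx_l^*-z)^{-1},\quad \hat b_l=(1+x_l^*R_lx_l)^{-1}.
\]
The rank-one formula $G=R_l-\hat b_lR_lx_lx_l^*R_l$ gives
\begin{equation}\label{e:rank}
x_l^*G=\hat b_lx_l^*R_l,\qquad x_l^*Gx_l=1-\hat b_l,\qquad\|G-R_l\|_{\tr}\le1/\eta .
\end{equation}
The resolvent identity reads
\begin{equation}\label{e:res}
G-M=M\sum_l\Bigl(\frac{b_l}{N}\Sigma_l-x_lx_l^*\Bigr)G .
\end{equation}
The proof of the next lemma uses the usual continuity and fluctuation averaging arguments \cite{EY}.

\begin{lemma}\label{l:local}
Fix $\epsilon\in(0,1)$. For $N^{-1+\epsilon}\le\eta\le N$,
\[
\tau A(G-M)\prec K^{-1/2},\qquad\hat b_l-b_l\prec K^{-1/2}.
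\]
If also $\eta\le1$, then $\E|\tau A(G-M)|^2\prec K^{-2}$. Both trace bounds hold with $R_l$ in place of $G$. At $\eta=N^{-1/4}$ we have $u^*Gu\prec1$ for deterministic unit vectors $u$.
\end{lemma}

\begin{proof}
The quantities $\|M\|$, $|b_l|$ and $\|(1-T)^{-1}\|_{\infty\to\infty}$ are $\lesssim1$. For $\eta\le\ell^2$ this follows from Lemmas~\ref{l:stab} and~\ref{l:bulk}. For larger $\eta$ it follows from $\|M\|\le1/\eta$.

Put $\Sigma_0=1$, and set
\[
d_l=\tau\Sigma_l(G-M),\qquad\Theta=\max_{l\ge0}|d_l|,\qquad\Lambda=\Theta+K^{-1/2}.
\]
Let $Z_l(A)=(1-\E_l)x_l^*R_lAx_l$, and work on the event $\Theta\le N^{-\epsilon/4}$. There $\|R_l\|_2^2=\eta^{-1}\im\tau R_l\lesssim1/\eta$, so $Z_l(A)\prec K^{-1/2}$. By \eqref{e:rank},
\[
\hat b_l=b_l-b_l^2\bigl(d_l+Z_l(1)\bigr)+O_\prec(\Lambda^2).
\]
Equation \eqref{e:res} becomes
\begin{equation}\label{e:first}
\tau A(G-M)=\frac1N\sum_l\Bigl[(b_l-\hat b_l)\,\tau(AM\Sigma_lG)-\hat b_lZ_l(AM)\Bigr]+O_\prec(K^{-1}).
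\end{equation}
In particular, $\tau A(G-M)\prec\Lambda+\Lambda\max_l|\tau AM\Sigma_l(G-M)|$. Iterating this a bounded number of times and then using $\|G\|\le N$ gives $\tau A(G-M)\prec\Lambda$. Substitution in \eqref{e:first} yields
\begin{equation}\label{e:second}
\tau A(G-M)=\frac1N\sum_lb_l^2\,\tau(AM\Sigma_lM)\,d_l+\frac1N\sum_lZ_l(A_l)+O_\prec(\Lambda^2),
\end{equation}
where $A_l=b_l^2\tau(AM\Sigma_lM)-b_lAM$.

For $A=\Sigma_k$ the first term on the right is $(Td)_k$. Inverting $1-T$, and then taking $A=1$, gives $\Theta\prec K^{-1/2}+\Lambda^2$. Hence $\Theta\prec K^{-1/2}\le N^{-\epsilon/2}$ on our event. The event holds at $\eta=N$, and $\Theta$ is $N^C$-Lipschitz in $\eta$. A union bound over a fine grid and continuity in $\eta$ prove the first two claims.

For the second moment, write $Z_l=Z_l(A_l)$, and let $Z_l^{(k)}$ be the same quantity with $x_k$ also removed from the resolvent. For $k\ne l$, centering gives
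\[
\E Z_l\bar Z_k=\E\,(Z_l-Z_l^{(k)})\overline{(Z_k-Z_k^{(l)})}.
\]
Each factor is $\prec K^{-1}$ by \eqref{e:hw} and \eqref{e:rank}. The diagonal terms contribute $(NK)^{-1}\le K^{-2}$. Thus $\E|N^{-1}\sum_lZ_l|^2\prec K^{-2}$. Inverting $1-T$ in \eqref{e:second} proves the claim for $d_l$, and then for every $A$. Replacing $G$ by $R_l$ costs $O_\prec(K^{-1})$.

Finally let $\eta=N^{-1/4}$, and take the expectation of \eqref{e:res} between $u^*$ and $u$. We have $u^*Mx_l\prec N^{-1/2}$ and $x_l^*R_lu\prec N^{-1/2}\eta^{-1}$. Replacing every $\hat b_l$ by $b_l$ therefore costs $O_\prec(K^{-1/2}/\eta)=O_\prec(1)$. What remains is $N^{-1}\sum_lb_l\E\,u^*M\Sigma_l(G-R_l)u$. Matrix elements of $G-R_l$ between deterministic unit vectors are $\prec(N\eta^2)^{-1}$, so $\E\,u^*Gu\prec1$. The same bound controls the martingale differences obtained by revealing the $x_l$ in turn. Burkholder's inequality gives $u^*Gu-\E\,u^*Gu\prec N^{-1/2}\eta^{-2}=1$.
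\end{proof}

Let $\cG=|G(\lambda+i/N)|$. The lemma implies
\begin{equation}\label{e:apriori}
\tau\cG\prec1,\qquad x_l^*\cG x_l\prec1,\qquad u^*\cG u\prec N^{3/4},
\end{equation}
and the first bound also holds for $R_l$. Indeed, $\cG\le C+C\sum_{1\le2^j\le N}\im G(\lambda+i2^j/N)$. The scales below $N^{-1+\epsilon}$ lose only a factor $N^\epsilon$, because $\eta\im G$ increases with $\eta$. For the last bound, use $\cG\le2N\eta\im G(\lambda+i\eta)+1/\eta$ at $\eta=N^{-1/4}$.

\subsection{Observables in a narrow spectral window}

From now on $\eta=N^{-2/3}$, so $K=N^{1/3}$ and $N\eta^2=K^{-1}$. The quantities $G,M,m,b_l,\mu_l$ are evaluated at $z=\lambda+i\eta$. The matrix $g=\eta|G|$ acts as a smooth projection onto about $K$ eigenvectors.

An \emph{observable} is either $P=\Sigma_k$, or $P=\sum_le_lx_lx_l^*$ with real deterministic $|e_l|\lesssim1$. We show that observables are nearly scalar in the window.

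\begin{lemma}\label{l:que}
Let $P$ be an observable, $c_P=\E\tau(P\im G)/\E\tau\im G$ and $B=P-c_P$. Then $Q=\|gBg\|_{\HS}^2$ satisfies $\E Q\prec K^{-1/6}$.
\end{lemma}

\begin{proof}
Since $\im m\gtrsim1$, we have $\|B\|\prec1$. A superscript $+$ leaves a quantity unchanged, and a superscript $-$ denotes its adjoint. For either sign let $X=X_\pm=N\eta^2GBG^\pm$. Then
\begin{equation}\label{e:Q}
\|X\|_{\HS}=NQ^{1/2},\qquad2Q=\re\tau\bigl(B(X_--X_+)\bigr).
\end{equation}
By \eqref{e:apriori}, $\tr g\prec K$. In an eigenbasis of $W$, H\"older's inequality gives
\[
\sum_{i,j}|B_{ij}|^2g_ig_j\le Q^{1/3}\bigl(\|B\|^2\tr g\bigr)^{2/3}.
\]
Also $\sum_{i,j}|A_{ij}|^2g_ig_j\prec K$. Cauchy--Schwarz therefore gives
\begin{equation}\label{e:holder}
\tau(AX)\prec K^{5/6}Q^{1/6}.
\end{equation}

\emph{Removing one vector.} Define $B_l,X_l,Q_l$ as $B,X,Q$ with $x_l$ deleted from both $W$ and $P$. They also satisfy \eqref{e:holder}. Abbreviate $x=x_l$, $R=R_l$ and $\hat b=\hat b_l$, and put $e_l=0$ if $P=\Sigma_k$. Then
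\begin{equation}\label{e:factor}
X=(1-\hat bRxx^*)\,X_l\,(1-\hat b^\pm xx^*R^\pm)+K^{-1}e_l\,Gxx^*G^\pm .
\end{equation}
We have $\|R^\pm x\|^2\prec1/\eta$. By \eqref{e:hw} and \eqref{e:holder},
\[
\|X_lx\|+\|X_l^*x\|\prec(NQ_l)^{1/2},\qquad x^*X_lx\prec K^{5/6}(1+Q_l^{1/2}).
\]
Hence $N^{-1}\|X-X_l\|_{\tr}\prec K^{-1/6}(1+Q_l^{1/2})$. Together with \eqref{e:Q}, this gives $Q_l\prec1+Q$ and
\begin{equation}\label{e:XXl}
\tau A(X-X_l)\prec K^{-1/6}(1+Q^{1/2}).
\end{equation}

Put $\cE=K^{-1/6}(1+\E Q)^{1/2}$. Let $\phi$ be one of $\hat b$, $\hat b\hat b^\pm$ and $\hat b\hat b^\pm x^*R^\pm A'x$. Let $\phi_0$ be, respectively, $b_l$, $b_lb_l^\pm$ and $b_lb_l^\pm\tau(\Sigma_lM^\pm A')$. Lemma~\ref{l:local} gives $\phi-\phi_0\prec K^{-1/2}$. It also gives $\E|\E_l\phi-\phi_0|^2\prec K^{-2}$, because the centered quadratic forms drop out of a first-order Taylor expansion. We claim that
\begin{equation}\label{e:rule}
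\E[\phi\,x^*X_lAx]=\phi_0\,\E\tau(\Sigma_lXA)+O_\prec(\cE).
\end{equation}
To see this, split $x^*X_lAx$ into $\tau(\Sigma_lX_lA)$ and a centered part of size $Q_l^{1/2}$. The centered part contributes only through $\phi-\phi_0$, and this product is $\prec K^{-1/2}Q_l^{1/2}$. In the other part we may replace $\phi$ by $\E_l\phi$. Replacing it further by $\phi_0$ costs $K^{-1}K^{5/6}(1+\E Q)^{1/2}$, by Cauchy--Schwarz and \eqref{e:holder}. Finally we apply \eqref{e:XXl}.

\emph{A linear system.} By \eqref{e:res} and \eqref{e:factor},
\begin{align*}
\tau(AX)&=\frac1N\sum_l\bigl[b_l\tau(\Sigma_lXAM)-x_l^*XAMx_l\bigr]+O_\prec(K^{-1}),\\
x^*XA'x&=\hat b\,x^*X_lA'x-\hat b\hat b^\pm(x^*R^\pm A'x)\,x^*X_lx+O_\prec(K^{-1}).
\end{align*}
For $A'=1$ the last main terms combine to $\hat b\hat b^\pm x^*X_lx$. Put $Y_l=\E\tau(\Sigma_lX)$. Then \eqref{e:rule} gives
\begin{align}
\E\tau(AX)&=\frac1N\sum_lb_lb_l^\pm\,\tau(\Sigma_lM^\pm AM)\,Y_l+O_\prec(\cE),\label{e:lin}\\
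\E\,x_l^*Xx_l&=b_lb_l^\pm Y_l+O_\prec(\cE).\label{e:lin2}
\end{align}
Take $A=\Sigma_k$. For the sign $+$, we obtain $Y=TY+O_\prec(\cE)$, so $Y_l\prec\cE$ by Lemma~\ref{l:stab}.

For the sign $-$, the real numbers $f_l=Y_l/v_l$ satisfy $f=\Pi f+O_\prec(\cE)$, where
\[
\Pi_{kl}=\frac{\Gamma_{kl}|b_l|^2v_l}{Nv_k}\gtrsim\frac1N .
\]
By \eqref{e:ward}, the row sums of $\Pi$ are $1-O_\prec(\eta)$. Subtracting the equations at a maximum and a minimum of $f$ gives
\[
\max f-\min f\prec\cE+\eta\max|f|.
\]
The choice of $c_P$ means that $\E\tau X_-=K\,\E\tau(B\im G)=0$. Thus \eqref{e:lin} with $A=1$ shows that a combination of the $f_l$, with positive weights of total size $\sim1$, is $O_\prec(\cE)$. It follows that $Y_l\prec\cE$ for this sign as well.

Equations \eqref{e:lin} and \eqref{e:lin2} now give $\E\tau(BX_\pm)\prec\cE$. By \eqref{e:Q}, $\E Q\prec K^{-1/6}(1+\E Q)^{1/2}$, which proves the lemma.
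\end{proof}

\subsection{Loop equations and proof of Theorem~\ref{t:sine}}

Put $\kappa=\im m$. By Lemma~\ref{l:bulk}, $\kappa\sim1$ and $\kappa/(\pi\varrho(\lambda))\to1$. Let $\xi_i$ be the eigenvalues of $N\kappa(W-\lambda)$, and define
\[
s(w)=\sum_i\frac1{\xi_i-w}-\frac{\re m}{\kappa}.
\]
For nonreal $w_1,\dots,w_n$, put $G_j=G(\lambda+w_j/(N\kappa))$ and $s_j=s(w_j)=(\tau G_j-\re m)/\kappa$. Let $\cF=s_2\cdots s_n$, let $\cF_j$ be this product without $s_j$, and set
\[
D_j=\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}=\frac{\tau(G_1G_j^2)}{N^2\kappa^3}.
\]
We use the following case of \cite[Theorem 1.9]{BH}, with $\beta=2$. Suppose that for every $n\ge1$, uniformly for the $w_j$ in compact subsets of $\mathbb C\setminus\mathbb R$,
\begin{equation}\label{e:loop}
\E\Bigl[(s_1^2+1)\cF+\sum_{j=2}^nD_j\cF_j\Bigr]\longrightarrow0 .
\end{equation}
Then the points $\xi_i$ converge in law, in the vague topology, to the sine process rescaled to intensity $1/\pi$. It therefore suffices to prove \eqref{e:loop}.

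\emph{Integration by parts.} Fix $l$ and write $x=x_l$. Let $\zeta y$, with $y=a_{li}u_{li}$, be one term of $x$ in \eqref{e:W}. By Stokes' theorem, the average of $\zeta f$ over the unit circle equals the average of $\partial_{\bar\zeta}f$ over the unit disc. For $f=x^*G_1y\,\cF$,
\begin{equation}\label{e:deriv}
\partial_{\bar\zeta}f=y^*G_1y\,(1-x^*G_1x)\,\cF-\frac1{N\kappa}\sum_{j\ge2}x^*G_1y\;y^*G_j^2x\;\cF_j .
\end{equation}

We compare this expression across the disc with its value at the sampled phase. Write $G_j=\cG^{1/2}U_j\cG^{1/2}$, where $\|U_j\|\le C$. By \eqref{e:apriori},
\[
s_j\prec1,\qquad\|\cG^{1/2}x\|\prec1,\qquad\|\cG^{1/2}y\|\prec N^{-1/8}.
\]
Moving $\zeta$ in the disc changes $W$ by a matrix $V$ with $\|\cG^{1/2}V\cG^{1/2}\|_{\tr}\prec N^{-1/8}$. Keeping $\cG$ fixed, a Neumann series shows that $U_j$ changes by $O_\prec(N^{-1/8})$ in trace norm. Since $\|\cG\|\le N$, each $s_j$ changes by $O_\prec(N^{-1/8})$, and \eqref{e:deriv} changes by $O_\prec(N^{-1/8}y^*\cG y)$.

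Now sum over the terms of $x$. Using $\sum yy^*=\Sigma_l/N$ and $\tau(\Sigma_l\cG)\prec1$, we obtain
\begin{equation}\label{e:ibp}
\E\Bigl[\bigl(1-(1+\tau\Sigma_lG_1)(1-x_l^*G_1x_l)\bigr)\cF+\sum_{j\ge2}\frac{x_l^*G_1\Sigma_lG_j^2x_l}{N^2\kappa}\cF_j\Bigr]\prec N^{-1/8}.
\end{equation}

\emph{Closing the equations.} Write $U\approx V$ if $\E|U-V|\le N^{-c}$ for some fixed $c>0$. This relation survives multiplication by factors that are $\prec1$. For $a\in\mathbb C$, put $a[s]=\re a+s\im a$.

To an observable $P$ associate $a_P=\mu_k$ if $P=\Sigma_k$, and $a_P=N^{-1}\sum_le_l(1-b_l)$ otherwise. Lemma~\ref{l:local} gives $\tau(PG)\approx a_P$ and $c_P\approx\im a_P/\kappa$. Considering the spectral radius of $(gB)^2$ gives
\[
\|g^{1/2}Bg^{1/2}\|^2\le\|B\|\,\|gBg\|,
\]
so $\|g^{1/2}Bg^{1/2}\|\approx0$ by Lemma~\ref{l:que}. As functions of $W$, the resolvents satisfy
\[
|G_j|\le C\cG,\qquad\cG\le Ng,\qquad|G_1-G|\le Cg\cG .
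\]
Together with \eqref{e:apriori}, these bounds show that $\tau B(G_1-G)$, $N^{-2}\tau(BG_1G_j^2)$ and $N^{-2}x_l^*G_1BG_j^2x_l$ are all $\approx0$. Since $\tau(G_1-G)\approx\kappa(s_1-i)$, it follows that
\begin{gather}
\tau(PG_1)\approx a_P[s_1],\qquad N^{-2}\tau(PG_1G_j^2)\approx\kappa^2D_j\im a_P,\label{e:rep1}\\
N^{-2}x_l^*G_1\Sigma_lG_j^2x_l\approx\frac{v_l}{\kappa}\,N^{-2}x_l^*G_1G_j^2x_l .\label{e:rep2}
\end{gather}

Sum \eqref{e:ibp} over $l$ and divide by $N$. In the coefficient of $\cF$, apply \eqref{e:rep1} first to $P=\Sigma_l$, and then with the weights $e_l=1+\re\mu_l$ and $e_l=v_l$. Because $(1+\mu_l)b_l=1$, this coefficient becomes
\[
\frac1N\sum_l\bigl(1-(1+\mu_l)[s_1]\;b_l[s_1]\bigr)=\chi\,(1+s_1^2),\qquad\chi=\frac1N\sum_l|b_l|^2v_l^2 .
\]
In the coefficient of $\cF_j$, apply \eqref{e:rep2}, and then \eqref{e:rep1} with $e_l=v_l$. Here $\im a_P=\chi$, so the coefficient becomes $\chi D_j$. Dividing by $\chi\gtrsim1$ proves \eqref{e:loop}. \qed

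\subsection{Spacing ratios and the Marchenko--Pastur law}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:gue}]
We may assume $0\le f\le1$. Let $\varphi\ge0$ be Lipschitz and compactly supported, with integral one. For an ordered configuration $\Xi=\{\xi_i\}$ with spacing ratios $r_i$, put
\[
\Phi(\Xi)=\sum_i\varphi(\xi_i)f(r_{i+1},\dots,r_{i+k}).
\]
This functional is continuous at almost every realization of the sine process. Given $\delta>0$, ergodicity lets us dilate $\varphi$ so that $\E|\Phi-\fgue|\le\delta$ for that process.

Use the coupling of Lemma~\ref{l:phase}, with $\varrho$ and $\cB$ defined from the data of $W$. Let $\Omega$ be the event that these data are admissible and $\|\Ns\rho(t)-W\|\le N^{-2}$. Put $\Xi_\lambda=\{N\varrho(\lambda)(\lambda_i-\lambda)\}$. On $\Omega$, its points are within $o(1)$ of those in Theorem~\ref{t:sine}. That theorem holds along every sequence of admissible data and bulk points, and hence uniformly in them. Therefore
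\[
\E\,\mathbf 1_\Omega\int_{\cB}\bigl(\fgue-\Phi(\Xi_\lambda)\bigr)_+\varrho(\lambda)\,d\lambda\le\delta+o(1).
\]
On the other hand, uniformly in $x$,
\[
\int_{\cB}\varphi\bigl(N\varrho(\lambda)(x-\lambda)\bigr)\varrho(\lambda)\,d\lambda\le\frac{1+o(1)}N .
\]
Indeed, only $|\lambda-x|\lesssim1/N$ contributes, and there $\varrho$ varies by $\lesssim1/N$ by Lemma~\ref{l:bulk}.

Since $\nu(\cB)\to1$ and $\delta$ is arbitrary, the two bounds show that $N^{-1}\sum_if\ge\fgue-o(1)$ in probability. The same argument for $1-f$ gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mp}]
By Lemma~\ref{l:phase} we may work with $W$. Expectations now include the data. Put $O_{ij}=\langle u_{1i},u_{2j}\rangle$. The fourth moments of the uniform measure on the sphere give
\begin{equation}\label{e:overlap}
\tau(\Sigma_1\Sigma_2)=N\sum_{i,j}O_{ij}^2a_{1i}^2a_{2j}^2,\qquad\E_{\Psi_0}\tau(\Sigma_1\Sigma_2)=\frac{N+2\sum_{i,j}O_{ij}^4}{N+2}.
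\end{equation}
Hence
\[
\E\tau W^2=\gamma+\gamma^2(1+2\cI_N)+o(1).
\]
Moreover, $\E\tau W^3$ is bounded. Triples of distinct indices are controlled by H\"older's inequality and $\E\tau\Sigma_1^3\le15$, and the other triples reduce to lower moments because $\|x_l\|=1$. Convergence to the MP law therefore forces $\E\tau W^2\to\gamma+\gamma^2$, that is, $\cI_N\to0$.

Conversely, suppose that $\cI_N\to0$. Write $\Psi_0=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Since $(O_{ij}^2)$ is doubly stochastic, the Gaussian Poincar\'e inequality shows that
\[
N^{-1}\sum_{i,j}O_{ij}^2\langle u_{1i},\xi\rangle^2\langle u_{2j},\xi\rangle^2
\]
has variance $O(1/N)$ in $\xi$. Thus $\tau(\Sigma_1\Sigma_2)\to1$ in probability. It is nonnegative and its mean tends to one, so it also converges in $L^1$. As $\E\|\Sigma_l\|_2^2\le3$, we get $N^{-2}\sum_{k,l}|\tau(\Sigma_k\Sigma_l)-1|\to0$ in $L^1$.

Let $\im z\ge2$, so that $|b_l|\le2$, and put $D=N^{-1}\sum_lb_l\Sigma_l$. The last limit gives $\|D-\tau D\|_2\to0$ in probability. Hence $\|M-\tilde m\|_2\to0$, where $\tilde m=(\tau D-z)^{-1}$. Since $|\mu_l-\tilde m|\le\|\Sigma_l\|_2\|M-\tilde m\|_2$, we obtain
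\[
\frac1{\tilde m}=\frac{\gamma}{1+\tilde m}-z+o(1).
\]
The limiting equation has one root in the upper half-plane, the MP Stieltjes transform. So $m$ converges to it in probability, locally uniformly in $\im z\ge2$.

By Lemma~\ref{l:bulk} and Markov's inequality, $\cB$ contains a point $\lambda\le3\gamma$. Lemma~\ref{l:local} gives $\tau G-m\to0$ uniformly on the segment $\lambda+i[2,3]$. Compactness and Vitali's theorem now give weak convergence of the empirical measure.
\end{proof}

\section{Evolution under the random-field Heisenberg chain}\label{s:chain}

Consider a ring of $L\ge4$ spins $1/2$ with Hamiltonian
\begin{equation}\label{e:chain}
H(\mathbf h)=\sum_{k=1}^L\bigl(S_k^xS_{k+1}^x+S_k^yS_{k+1}^y+\Delta S_k^zS_{k+1}^z\bigr)+\sum_{k=1}^Lh_kS_k^z .
\end{equation}
The fields $h_k$ are independent and uniform on $(-h,h)$, with $h>0$. The anisotropy $\Delta\ne0$ is real and fixed, and the model of \cite{source} has $\Delta=1$. We restrict $H$ to the subspace with $n$ spins up, where $1\le n\le L-1$. Its dimension is $N=\binom Ln$, and its basis states are configurations $\sigma\in\{0,1\}^L$, which we also regard as $n$-element sets.

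\begin{theorem}\label{t:chain}
\begin{enumerate}
\item[(a)] The chain is non-resonant for all such $L$, $n$ and $h$.
\item[(b)] If $h$ is fixed and $\min(n,L-n)\to\infty$, then $\cI_N\to0$.
\item[(c)] If $h$ is fixed and $n=1$, then $\liminf\cI_N>0$.
\end{enumerate}
Consequently, in the setting of Theorem~\ref{t:gue}, the late-time mixed state has GUE spacing ratios as $L\to\infty$, for any choice of $n=n_L$ and $h=h_L>0$. Its level density converges to the MP law in case (b), which includes half filling, and does not in case (c).
\end{theorem}

\subsection{Absence of resonances}

It is classical that a doubly transitive Galois group leaves only trivial linear relations among the roots of a polynomial \cite{Girst}. We apply this principle to the monodromy of the levels as functions of complex fields.

Let $\mathcal U$ be the set of $\mathbf h\in\mathbb C^L$ for which any two diagonal entries of $H(\mathbf h)$ differ by more than $L$ in modulus. There the Gershgorin discs are disjoint, so the levels are holomorphic functions $E_\sigma(\mathbf h)$ labelled by configurations.

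All real points of $\mathcal U$ lie in one component $\mathcal U_0$. To see this, choose a real $\mathbf g$ for which the numbers $\mathbf g\cdot\sigma$ are distinct. A real point stays in $\mathcal U$ when we add $is\mathbf g$ with $s$ real, and for large $s$ the whole of $\mathbb R^L+is\mathbf g$ lies in $\mathcal U$.

The set $\mathcal V\subset\mathbb C^L$ where the spectrum is simple is the complement of the zero set of a nonzero polynomial. It is therefore connected and contains almost every real point. Continuation along loops in $\mathcal V$ based in $\mathcal U_0$ defines a group $\mathfrak M$ of permutations of the configurations.

\begin{lemma}\label{l:mono}
The group $\mathfrak M$ is transitive on ordered pairs of distinct configurations.
\end{lemma}

\begin{proof}
Fix a bond $(k,k+1)$. Choose a real $\mathbf g$ with $g_k=g_{k+1}$ and otherwise generic. Then distinct configurations have the same value of $\mathbf g\cdot\sigma$ only if they differ by exchanging sites $k$ and $k+1$. Put $\mathbf h=\Lambda\mathbf g+u\mathbf e_k$, with $\Lambda$ large.

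The eigenspaces of the term proportional to $\Lambda$ split $H$ into diagonal blocks of size one or two. In a block of size two, the off-diagonal entries are $1/2$ and the diagonal entries differ by $u+\Delta d$, where $d=\sigma_{k-1}-\sigma_{k+2}\in\{-1,0,1\}$. The difference of its eigenvalues is
\[
\sqrt{(u+\Delta d)^2+1}.
\]
Since $\Delta\ne0$, the six branch points $u=-\Delta d\pm i$ are distinct.

Fix $d$ and a loop in the $u$-plane, based at $u_0=2L+|\Delta|$, which avoids these points and winds once around $-\Delta d+i$ and around none of the others. Along the loop each block has simple spectrum, and different blocks are separated by a distance of order $\Lambda$. By degenerate perturbation theory, the levels of $H$ are within $O(1/\Lambda)$ of the block eigenvalues, uniformly on the loop. For large $\Lambda$, the loop thus lies in $\mathcal V$ and starts in $\mathcal U_0$. Its monodromy exchanges sites $k$ and $k+1$ in exactly those configurations with $\sigma_{k-1}-\sigma_{k+2}=d$.

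The product over the three values of $d$ is the unconditional exchange. Hence $\mathfrak M$ contains all permutations of the sites. By conjugation, for any four distinct sites $a,b,a',b'$, it contains the map that exchanges $a$ and $b$ if $(\sigma_{a'},\sigma_{b'})=(1,0)$ and otherwise does nothing.

Suppose that $|\sigma\setminus\sigma'|\ge2$. Choose $a,a'\in\sigma\setminus\sigma'$ and $b,b'\in\sigma'\setminus\sigma$. The map just described fixes $\sigma'$ and reduces $|\sigma\setminus\sigma'|$ by one. So every pair can be moved to a pair with $|\sigma\setminus\sigma'|=1$, and site permutations are transitive on those.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:chain}(a)]
Consider the vectors $c\in\mathbb C^N$ with $\sum_\sigma c_\sigma=0$ for which $\sum_\sigma c_\sigma E_\sigma$ is constant on $\mathcal U_0$. They form a subspace invariant under $\mathfrak M$. A doubly transitive group acts irreducibly on the vectors of sum zero, so this subspace is either zero or contains all of them. The second alternative is impossible, because $E_\sigma-E_{\sigma'}$ is unbounded on $\mathcal U_0$.

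Now let $c\ne0$ have sum zero. If $\sum_jc_jE_j$ were constant on a real open subset of $\mathcal V$, continuation within $\mathcal V$ would produce such a relation on $\mathcal U_0$. Thus this real-analytic function is nowhere locally constant, and its gradient is nonzero almost everywhere. Since $\mathbf h$ has a density, so does $\sum_jc_jE_j$.
\end{proof}

The interaction is needed here. At $\Delta=0$ the levels are sums of single-particle energies, and resonances occur whenever $2\le n\le L-2$.

\subsection{Half filling and other subspaces with many excitations}

The overlap $\cI_N$ is an infinite-time quantity. We bound it by two averages over short times, where the dynamics can be computed.

\begin{proof}[Proof of Theorem~\ref{t:chain}(b)]
By flipping all spins we may assume $n\le L/2$. Constants may depend on $h$ and $\Delta$. Let $H'=H+V$ be an independent copy of $H$, where $V=\sum_k\delta_kS_k^z$ and $\delta_k=h_k'-h_k$. Let $\cD$ be the orthogonal projection onto the matrices that are diagonal in the eigenbasis $(u_j)$ of $H$.

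Take independent times $s$ and $s'$ with symmetric triangular densities on $|s|\le n^{-1/3}$ and $|s'|\le n^{-1/8}$. Their characteristic functions are nonnegative. Expanding in eigenbases and discarding nonnegative terms gives, with $U=e^{-isV}$,
\begin{align*}
\cI_N&\le\frac1N\E\sum_j|\langle u_j,e^{-isH'}u_j\rangle|^2=\E\|\cD(e^{isH}e^{-isH'})\|_2^2,\\
\|\cD U\|_2^2&\le\E_{s'}\tau\bigl(U^*e^{is'H}Ue^{-is'H}\bigr)=\E_{s'}\tau\bigl(e^{is'(H+Y)}e^{-is'H}\bigr).
\end{align*}
Here
\[
Y=U^*HU-H=\sum_k\alpha_kS_k^+S_{k+1}^-+\text{h.c.},\qquad\alpha_k=\tfrac12\bigl(e^{is(\delta_k-\delta_{k+1})}-1\bigr).
\]
For Hermitian $A$ and $B$, Trotter's inequality states that
\[
\|e^{is(A+B)}-e^{isB}e^{isA}\|_2\le\tfrac12s^2\|[A,B]\|_2 .
\]
Applying it in both lines gives
\begin{equation}\label{e:trotter}
\cI_N\le\E\Bigl[s^4\|[H,V]\|_2^2+s'^2\|[H,Y]\|_2+2|\tau e^{is'Y}|\Bigr].
\end{equation}

Write $H=H_{xy}+H_z$, where $H_z$ is the diagonal part. The Jordan--Wigner transformation identifies the subspace with $\wedge^n\mathbb C^L$. It turns $H_{xy}$ and $Y$ into the second quantizations of traceless $L\times L$ hopping matrices $\mathsf t$ and $\mathsf y$, with a sign $(-1)^{n-1}$ on the closing bond. We have $\|\mathsf t\|\le1$ and $\|\mathsf y\|\le C|s|$.

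The eigenvalues of the second quantization of a normal matrix $\mathsf b$ are the sums of $n$ of its eigenvalues. Under $\tau$ these are sampled without replacement. If $\mathsf b$ is traceless, the second quantization therefore has $\|\cdot\|_2$ norm at most $\sqrt n\,\|\mathsf b\|$. We apply this to $\mathsf t$, $\mathsf y$ and $[\mathsf t,\mathsf y]$. A single hop changes $H_z$ and $V$ by bounded amounts, so
\[
\|[H,V]\|_2\le C\sqrt n,\qquad\|[H,Y]\|_2\le C|s|\sqrt n .
\]
The first two terms of \eqref{e:trotter} are thus $O(n^{-1/3})$ and $O(n^{-1/12})$.

For the last term, let $y_1,\dots,y_L$ be the eigenvalues of $\mathsf y$. Generate a uniform $n$-element subset by choosing $n$ disjoint random pairs $(a_i,b_i)$ and then one member of each pair. Averaging over the second choice gives, for large $n$,
\[
|\tau e^{is'Y}|\le\E_{\rm pairs}\prod_i\Bigl|\cos\frac{s'(y_{a_i}-y_{b_i})}2\Bigr|\le\E_{\rm pairs}\,e^{-s'^2Z/8},\qquad Z=\sum_i(y_{a_i}-y_{b_i})^2 .
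\]
We have $\sum_ay_a=0$. By the law of large numbers, $\sum_ay_a^2=2\sum_k|\alpha_k|^2\ge cs^2L$ with probability tending to one. On this event $\E_{\rm pairs}Z\ge2cns^2$.

Each term of $Z$ is at most $Cs^2$. Two of the pairs are within total variation distance $O(1/L)$ of independent pairs, so $Z$ has variance at most $Cns^4$. Hence $Z\ge cns^2$ with probability tending to one. Finally, $ns^2s'^2$ is distributed as $n^{1/12}$ times a fixed positive random variable. The last term of \eqref{e:trotter} therefore tends to zero.
\end{proof}

\subsection{Subspace with one excitation}

\begin{proof}[Proof of Theorem~\ref{t:chain}(c)]
For $n=1$ we have $N=L$, and $H$ is the Anderson model on the ring up to an additive constant. Regard $\bar\cD=\E\cD$ as a self-adjoint operator on matrices. The trace of $\bar\cD^2$ is $N\cI_N$. Keeping only the diagonal matrix elements of $\bar\cD$ at the site projections, and using translation invariance, we get
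\begin{equation}\label{e:ipr}
\cI_N\ge\Bigl(\E\sum_ju_j(0)^4\Bigr)^2 .
\end{equation}

The Anderson model on $\mathbb Z$ almost surely has a basis of exponentially decaying eigenfunctions \cite{CKM}. So there are $c,C>0$ such that, with positive probability, some normalized eigenfunction $\phi$ satisfies $|\phi(0)|\ge c$ and $|\phi(x)|\le Ce^{-c|x|}$. Build the ring from the fields on $[-L/2,L/2)$. The restriction of $\phi$ solves the eigenvalue equation on the ring up to an exponentially small error.

Minami's estimate, in the form valid for any deterministic hopping matrix \cite{CGK}, bounds the probability of two levels in an interval $I$ by $C(L|I|)^2$. Hence all gaps exceed $L^{-3}$ with probability $1-O(1/L)$. When this happens, the restriction of $\phi$ is within $o(1)$ of a normalized eigenvector. The right side of \eqref{e:ipr} therefore stays bounded away from zero.
\end{proof}

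\section{Conclusions}\label{s:concl}

The two late-time features observed in \cite{source} have different origins. For a random real initial state, GUE spacing ratios require only the absence of resonances. They occur even when all the Hamiltonians commute, and so they carry no information about the eigenstates. The MP law does depend on the eigenstates, through the single number $\cI_N$.

For the Heisenberg ring at fixed disorder, $\cI_N$ tends to zero whenever the numbers of up and down spins both diverge. It stays positive for one excitation. This gives a rigorous counterpart of the contrast found numerically in \cite{source}, and shows that it persists at arbitrarily strong fixed disorder. The one-excitation simulations in \cite{source} use a disorder that decreases with $L$. Our GUE result covers that scaling, but our proof that the MP law fails does not.

The main open problem is the size of $t_N$. Our argument shows only that it is finite, and a useful bound by this method would need quantitative control of near-resonances. The short-time crossover and structured initial states, such as product states, also lie outside the present results.

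\end{document}
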